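# The Smallest Eigenvalue of Many Stochastic Trends: Exact Constant and Sharp Dimension Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of sparse single-equation cointegration modelling of Smeekes and Wijler (2021) rests on a lower bound of order $T^2/s$ for the smallest eigenvalue of the Gram matrix of $s$ stochastic trends observed over $T$ periods. We determine how far this bound can be improved. For random walks whose martingale difference innovations have identity conditional covariance, the eigenvalue is $(1+o_p(1))T^2/(16s)$ as $s\to\infty$ in each of three settings: squared projections that are conditionally uniformly integrable, with $s=o(T)$; coordinates with $2m>2$ bounded conditional moments, with $s=o(T^{1-1/m})$; and bounded coordinates, with $s\log s=o(T)$. No cross-sectional independence is needed. All three dimension limits are sharp: when one fails, there are i.i.d. innovations in its class for which the matrix is singular with non-vanishing probability. The lower bound extends to well-conditioned long-run covariances, bounded conditional heteroskedasticity and negligible short-run dynamics. Under further conditions on the regression, it improves the rate and the admissible dimension of the oracle estimator.

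*JEL codes*: C13, C32, C55

## 1 Introduction

In this paper we find the limits of the eigenvalue bound behind the Single-equation Penalized Error Correction Selector (SPECS) of Smeekes and Wijler (2021), henceforth SW. Their Assumption 5 asks that the Gram matrix of the $s$ relevant stochastic trends, multiplied by $s/T^2$, has its smallest eigenvalue above a constant $\phi>0$. This matrix does not concentrate around its mean, so the assumption cannot be read off from a population covariance. SW name sharper eigenvalue bounds as a route to higher dimensions.

Building on Zhang, Robinson and Yao (2019), SW verify the assumption in two cases. Their Theorem B.2 covers Gaussian innovations with $s=o(T^{1/2})$. For standard random walks, its proof gives any $\phi<1/(32\pi^2)$. Their Theorem B.3 covers linear transformations of cross-sectionally independent shocks, without deterministic terms, when $sN=o(T^{1/4})$. Here $N$ is the total number of series. This leaves open the best constant, and the number of trends that their basic condition of $2m$ moments per coordinate can support.

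Later work has concentrated on restricted eigenvalues, which are uniform over subsets of the series. Wijler (2022) treats Gaussian innovations. Mei and Shi (2024) obtain the order $T^2/(s\log N)$. Outside the Gaussian case they use a strong approximation, which requires independent sub-exponential shocks and $s$ below $T^{1/4}$. Chen, Liao, Mei and Shi (2026) study cointegrated regressors driven by shocks of the same kind. We consider a given set of trends, as SW do.

In random matrix theory, Onatski and Wang (2019) study extreme canonical correlations of integrated data in proportional dimension. For independent observations, the smallest eigenvalue was found by Bai and Yin (1993), and under weak assumptions by Yaskov (2016) and Chafaï and Tikhomirov (2018). Bandeira et al. (2024) locate the spectral edges of general Gaussian matrices, so the Gaussian value of our constant is not the main novelty. Brailovskaya and van Handel (2024) prove universality for sums of independent matrices, under conditions that contain logarithmic factors.

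We make three contributions. First, we obtain the exact constant for martingale innovations with constant conditional covariance, allowing cross-sectional dependence and deterministic trends. Second, we find the exact dimension limit in each of three moment classes. With $2m$ conditional moments per coordinate it is $s=o(T^{1-1/m})$, with no logarithm and no restriction on $N$. Over each class there is no intermediate regime: a growth rate either permits a singular matrix or forces the Gaussian constant. Third, under an exogeneity condition, we improve the scaled error of the oracle estimator from $s+\sqrt k$ to $\sqrt{s+k}$, where $k$ counts the stationary regressors.

The proof detrends the data within short blocks, which is a form of Neumann bracketing. It then adds the blocks one at a time, using a clipped version of the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013). Averaging over time within a block takes the place of cross-sectional independence. A few eigenvalues may cross the clipped barrier, and a second potential shows that they stay close to it.

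Section 2 describes the model, Section 3 states the results and Section 4 concludes. Appendix A contains the main proofs and Appendix B the remaining ones.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute row sum. The symbol $\preceq$ is the semidefinite order and $\iota$ is a vector of ones. The constants $K$ and $C$ do not depend on $T$, and $C$ may change from line to line.

## 2 The Trend Component of the Error Correction Model

### 2.1 Data Generating Process

Let $s=s_T\to\infty$ and consider the $s$-dimensional series
$$v_t=\mu+\tau t+\Omega^{1/2}\sum_{i=1}^te_i+u_t,\qquad t=0,\dots,T. \tag{1}$$
All quantities may depend on $T$. We write $\mathbb E_t$ for expectation given $\mathcal F_t$, where $(\mathcal F_t)_{t\in\mathbb Z}$ is a filtration. Conditional bounds hold almost surely and for all $t$.

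**Assumption 1.** The matrix $\Omega$ is deterministic, with $K^{-1}I\preceq\Omega\preceq KI$. The $e_t$ are martingale differences, and $\Sigma_t=\mathbb E_{t-1}e_te_t'$ satisfies $\alpha I\preceq\Sigma_t\preceq I$ for a constant $\alpha\in(0,1]$.

**Assumption 2.** One of the following holds.

- **(a)** $s=o(T)$, and $\mathbb E_{t-1}[(a'e_t)^2\mathbf 1\{|a'e_t|>x\}]\le\vartheta(x)$ for all unit vectors $a$, where $\vartheta$ is a fixed function with $\vartheta(x)\to0$ as $x\to\infty$.
- **(b)** For a fixed $m>1$, $s=o(T^{1-1/m})$ and $\mathbb E_{t-1}\|e_t\|^{2m}\le Ks^m$.
- **(c)** $s\log s=o(T)$ and $\|e_t\|^2\le Ks$.

Part (a) restricts every direction, but asks for little more than a variance. The moment bounds in (b) and (c) follow from bounds on single coordinates, whatever their dependence.

**Assumption 3.** $\|\sum_{t=0}^{T-1}u_tu_t'\|=o_p(T^2/s)$.

This holds trivially for random walks. Under Assumption 2(b) or (c), Lemma A.3 shows that it also holds when
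$$u_t=\sum_{l\ge0}a_l\zeta_{l,t-l},\qquad \sum_l|a_l|\le K,\qquad \mathbb E_{t-1}\zeta_{l,t}\zeta_{l,t}'\preceq I, \tag{2}$$
where the $a_l$ are scalars and each $\zeta_{l,t}$ is adapted and obeys the bound imposed on $e_t$.

**Remark 1.** In the notation of SW, $s=s_\delta$ and $v_t=B_{S_\delta,\perp}'z_{S_\delta,t}$, and (1) is the Granger representation. Both $\Omega^{1/2}e_t=\Psi\epsilon_t$ and $u_t=\sum_l\Psi_l\epsilon_{t-l}$ are then linear in the $N$-dimensional innovations $\epsilon_t$. Suppose that Assumption 1 holds, and that $\epsilon_t$ has bounded conditional covariance and coordinates with bounded conditional moments of order $2m$. If $\|\Psi\|_\infty$ and $\sum_l(\|\Psi_l\|_\infty+\|\Psi_l\|)$ are bounded, Minkowski's inequality gives (2) and the moment bound in (b), for every $N$.

**Remark 2.** SW state their moment conditions unconditionally. For independent innovations this makes no difference. In general some further restriction is needed. Gaussian white noise multiplied by a single independent Bernoulli variable meets the unconditional conditions, yet vanishes identically with positive probability.

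### 2.2 The Scaled Gram Matrix

Let $V=(v_0,\dots,v_{T-1})'$, and let $M$ be the projection that removes a constant and a linear trend. The matrix in Assumption 5 of SW is
$$\hat\Sigma_{22}=\frac s{T^2}V'MV.$$
For a distribution $H$ with compact support in $(0,\infty)$ and left endpoint $\omega_H$, define
$$\gamma_H(a)=\int\frac{\omega}{\omega-a}\,H(d\omega),\qquad \phi^*(H)=\sup_{0<a<\omega_H}\frac{a}{4\gamma_H(a)}. \tag{3}$$
The choice $a=\omega_H/2$ shows that $\phi^*(H)\ge\omega_H/16$. Equality holds for a point mass. We write $H_\Omega$ for the empirical distribution of the eigenvalues of $\Omega$.

## 3 Theoretical Results

### 3.1 The Exact Constant

**Theorem 1.** *Let Assumptions 1–3 hold.*

1. *We have*
$$\lambda_{\min}(\hat\Sigma_{22})\ge\alpha^2\phi^*(H_\Omega)-o_p(1)\ge\frac{\alpha^2\lambda_{\min}(\Omega)}{16}-o_p(1).$$
2. *Suppose also that $\alpha=1$, that $H_\Omega$ converges weakly to $H$, and that $\lambda_{\min}(\Omega)\to\omega_H$. Then $\lambda_{\min}(\hat\Sigma_{22})\overset p\to\phi^*(H)$.*

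**Corollary 1.** *Under Assumptions 1–3 with $\alpha=1$ and $\Omega=I$,*
$$\lambda_{\min}(V'MV)=(1+o_p(1))\frac{T^2}{16s}.$$

In this case the non-stationary half of Assumption 5 of SW holds for every $\phi<1/16$ and for no $\phi>1/16$. Their scaling by $s/T^2$ is therefore optimal, and their constant can be raised by a factor of $2\pi^2$. We make no claim that the factor $\alpha^2$ is optimal when $\alpha<1$.

### 3.2 The Largest Admissible Dimension

The next result shows that none of the growth conditions can be relaxed, even if one only asks for invertibility.

**Theorem 2.** *Let $s\to\infty$, $\Omega=I$, $u_t=0$ and $c\in(0,1]$. In each case below there are i.i.d. symmetric innovations with covariance $I$ and the stated properties.*

- *(a) If $s\ge cT$, all unit projections of $e_t$ are uniformly sub-Gaussian and $\mathbb P(\lambda_{\min}(\hat\Sigma_{22})=0)\to1$.*
- *(b) If $m>1$ and $s\ge cT^{1-1/m}$, the coordinates have uniformly bounded moments of order $2m$ and*
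$$\mathbb P(\lambda_{\min}(\hat\Sigma_{22})=0)\ge(1-s^{-m/(m-1)})^T.$$
*This bound stays away from zero, and tends to one if $s/T^{1-1/m}\to\infty$.*
- *(c) If $s\log s\ge cT$, the coordinates are uniformly bounded and $\mathbb P(\lambda_{\min}(\hat\Sigma_{22})=0)\to1$.*

The constructions use rare shocks and coupon collecting, which are familiar obstacles in covariance estimation (see Srivastava and Vershynin, 2013). Theorem 1 shows that no other obstacle appears at a lower dimension.

**Remark 3.** Example (b) occurs within the model of SW. Let $x_t=\sum_{i\le t}e_i$ and $y_t=s^{-1}\iota'x_{t-1}+\epsilon_{y,t}$, with independent $N(0,2)$ errors. For $m>2$ this system satisfies their Assumptions 1–3, and $s_\delta=s$. On the event constructed in the proof, $\iota'x_t=0$ throughout the sample. The relevant regressors are then collinear, so the oracle estimator is not unique.

### 3.3 Implications for the Oracle Estimator

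After the rotation used by SW, the regression on the relevant variables reads
$$\Delta y_t=\mu_0+\tau_0t+\theta_1'w_t+\theta_2'v_{t-1}+\epsilon_{y,t},$$
where $w_t$ contains $k=s_\pi\ge1$ stationary regressors. Let $W=(w_1,\dots,w_T)'$, and let $\hat\theta$ be the least squares estimator of $\theta=(\theta_1',\theta_2')'$. Put
$$S_T=\operatorname{diag}\Big(\sqrt T\,I_k,\frac T{\sqrt s}I_s\Big),\qquad \hat\Sigma=S_T^{-1}(W,V)'M(W,V)S_T^{-1}.$$
The diagonal blocks of $\hat\Sigma$ are $\hat\Sigma_{11}=W'MW/T$ and $\hat\Sigma_{22}$.

**Assumption 4.**

1. $w_t=\sum_{l\ge0}C_l\epsilon_{t-l}$, where the $\epsilon_t$ are martingale differences with $\mathbb E_{t-1}\epsilon_t\epsilon_t'\preceq KI$, and $\sum_l(1+l)\|C_l\|_F\le K\sqrt k$.
2. The error $\epsilon_{y,t}$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$ and $w_t$, it has mean zero and variance at most $K$.
3. $\mathbb P(\hat\Sigma_{11}\succeq K^{-1}I)\to1$.

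The last part is the stationary half of Assumption 5 of SW.

**Theorem 3.** *Let Assumptions 1 and 4 hold, together with Assumption 2(b) or (c) and representation (2). If $ks\log s=o(T)$, then*
$$\hat\Sigma\succeq(1-o_p(1))\operatorname{diag}(\hat\Sigma_{11},\hat\Sigma_{22})\quad\text{and}\quad\|S_T(\hat\theta-\theta)\|=O_p(\sqrt{s+k}).$$

The corresponding rate in SW is $s+\sqrt k$, for $s=o(T^{1/4})$ and $k=o(T^{1/2})$. For bounded $k$, Theorem 3 reduces the error in the trend directions from $s^{3/2}/T$ to $s/T$, and it holds up to the limits in Theorem 2(b) and (c). We do not extend the selection consistency of SPECS to this larger range.

## 4 Conclusion

Under Assumptions 1–3, the eigenvalue bound of SW holds well beyond the Gaussian, low-dimensional settings in which it was first verified. For standardized, conditionally homoskedastic trends, the constant is $1/16$. The admissible number of trends is $o(T^{1-1/m})$ with $2m$ conditional moments per coordinate, $o(T/\log T)$ with bounded coordinates, and $o(T)$ with uniform integrability in all directions. None of these ranges can be enlarged. Whether restricted eigenvalues obey similar limits remains open.

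## References

Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48.

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability*, 21.

Bandeira, A. S., Cipolloni, G., Schröder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. Preprint.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis*, 34.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probability Theory and Related Fields*, 170.

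Chen, H., Liao, C., Mei, Z. and Shi, Z. (2026). Cointegrated regressors: Where folded concave penalties go beyond LASSO. arXiv:2610.14617.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1.

Mei, Z. and Shi, Z. (2024). On LASSO for high dimensional predictive regression. *Journal of Econometrics*, 242.

Onatski, A. and Wang, C. (2019). Extreme canonical correlations and high-dimensional cointegration analysis. *Journal of Econometrics*, 212.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis*, 54.

Smeekes, S. and Wijler, E. (2021). An automated approach towards sparse single-equation cointegration modelling. *Journal of Econometrics*, 221. arXiv:1809.08889.

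Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability*, 41.

Wijler, E. (2022). A restricted eigenvalue condition for unit-root non-stationary data. arXiv:2208.12990.

Yaskov, P. (2016). Controlling the least eigenvalue of a random Gram matrix. *Linear Algebra and its Applications*, 504.

Zhang, R., Robinson, P. and Yao, Q. (2019). Identifying cointegration by eigenanalysis. *Journal of the American Statistical Association*, 114.

## Appendix A Main Proofs

Let $S$ be the $T\times s$ matrix with rows $\sum_{i<t}e_i'$, and put $\hat G=(s/T^2)S'MS$. For a fixed $\beta\in(0,1)$, set
$$n=\lfloor\beta s\rfloor,\qquad h=\lfloor T/n\rfloor,\qquad r=\lceil\beta^{-2}\rceil.$$
Then $h\to\infty$ and $sh/T\to1/\beta$. Divide the first $nh$ periods into $n$ blocks of length $h$. Let $E_b$ be the $h\times s$ matrix of innovations in block $b$. We write $\mathbb E_{(b)}$ and $\mathbb P_{(b)}$ for conditioning on $\mathcal F_{(b-1)h}$. Constants may depend on $\beta$ unless stated otherwise.

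The three cases of Assumption 2 are handled together through the following choices.

| Case | $\eta$ | $\Theta(w)$ | $q$ |
|---|---|---|---|
| (a) | $s^{-1/3}$ | $0$ | $6$ |
| (b) | $s^{-1/(m+1)}$ | $w^{1-m}$ | $2m+2$ |
| (c) | $\max\{s^{-1/4},(s/(T\log s))^{1/2}\}$ | $0$ | $\log s$ |

In all cases $\eta\sqrt s\to\infty$ and $\eta^{-2}\Theta(\eta)\le s$. In case (c), also $s/T=o(\eta)$ and $\eta\log s\to0$.

### A.1 Preliminary Lemmas

The lemmas are proved in Appendix B. The first extracts a sum of low-rank terms, each built from a single block.

**Lemma A.1.** *For large $T$ there are deterministic orthonormal vectors $f_1,\dots,f_r\in\mathbb R^h$ with entries $O(h^{-1/2})$, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with $C^{-1}\le\lambda_j\le C$, such that $\Xi_b=s^{-1/2}E_b'(f_1,\dots,f_r)$ satisfies*
$$\hat G=\sum_{b=1}^n\Xi_b\Lambda\Xi_b'+R_1+R_2.$$
*Here $R_1,R_2\succeq0$, $\operatorname{rank}R_1\le3n$ and $\mathbb E\operatorname{tr}R_2\le n$. Moreover, uniformly on compact subsets of $(0,\infty)$, the function $\varphi(x)=(n/s)\sum_{j\le r}(\lambda_j^{-1}+x)^{-1}$ satisfies*
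$$\Big|\varphi(x)-\frac1{2\sqrt x}\Big|\le\beta\Big(1+\frac2x\Big)+o(1). \tag{A.1}$$

The second shows that quadratic forms in $\Xi_b$ concentrate, and that the exceptional event carries little variance.

**Lemma A.2.** *Fix $\varepsilon,C_0>0$. Let $w\ge\eta/2$, and let $A,G\succeq0$ be $\mathcal F_{(b-1)h}$-measurable, with $\operatorname{tr}G\le C_0s$ and $\|G\|\le1/w$. Let $\mathcal B$ be the event on which*
$$(\alpha s^{-1}\operatorname{tr}G-\varepsilon)I\preceq\Xi_b'G\Xi_b\preceq(s^{-1}\operatorname{tr}G+\varepsilon)I$$
*fails. Under Assumptions 1 and 2,*
$$\mathbb P_{(b)}(\mathcal B)\le o(1),\qquad \mathbb E_{(b)}[\operatorname{tr}(\Xi_b'A\Xi_b)\mathbf 1_{\mathcal B}]\le\frac{o(1)}s\{\operatorname{tr}A+\|A\|\Theta(w)\}.$$
*The $o(1)$ terms are deterministic and do not depend on $b$, $w$, $A$ or $G$.*

The last two are standard. They follow Ahlswede and Winter (2002) and Lai and Wei (1982), respectively.

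**Lemma A.3.** *Let $\zeta_t\in\mathbb R^s$ be adapted with $\mathbb E_{t-1}\zeta_t\zeta_t'\preceq I$, and let Assumption 2(b) or (c) hold with $\zeta_t$ in place of $e_t$. Then $\mathbb E\|\sum_{t=1}^T\zeta_t\zeta_t'\|\le CT\log s$. The same bound holds for $u_t$ in (2), which therefore satisfies Assumption 3.*

**Lemma A.4.** *Let $\zeta=(\zeta_1,\dots,\zeta_T)'$ be scalar martingale differences with conditional variances at most $\sigma^2$. If $X$ has predictable, square-integrable rows, then*
$$\mathbb E\|(I+X'X)^{-1/2}X'\zeta\|^2\le\sigma^2\,\mathbb E\log\det(I+X'X).$$

### A.2 Proofs of Theorems 1 and 2

The lower bound follows from a matrix inequality.

**Proposition A.1.** *Let Assumptions 1 and 2 hold and fix $\phi>0$. Let $X_0\succ0$ be deterministic, with $\limsup s^{-1}\operatorname{tr}X_0^{-1}<\alpha^2/(4\phi^2)$. Then $\lambda_{\min}(X_0+\hat G)\ge\phi-o_p(1)$.*

**Proof.** Choose constants with
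$$\limsup s^{-1}\operatorname{tr}X_0^{-1}<x_1<x_2<x_3<\alpha^2/(4\phi^2).$$
By (A.1), we can fix $\beta,\kappa>0$ such that $\alpha\varphi(x_3)\ge(1+2\kappa)\phi$ for large $T$. Put $d=\phi/n$ and $D=(\Lambda^{-1}+x_3I)^{-1}$. Note that $d=o(\eta)$. Since $D$ is diagonal, Assumption 1 gives
$$(1+2\kappa)dI\preceq\mathbb E_{(b)}\Xi_bD\Xi_b'\preceq CdI. \tag{A.2}$$
Define
$$X_b=X_{b-1}-dI+\Xi_b\Lambda\Xi_b',\qquad b=1,\dots,n. \tag{A.3}$$
Then $X_b\succeq-\phi I$ for all $b$, and $X_n\preceq X_0+\hat G-\phi I$. It suffices to show that $\lambda_{\min}(X_n)\ge-o_p(1)$. Within a step we write $\Xi=\Xi_b$.

*Step 1: the clipped barrier.* Let
$$\Phi(X)=\sum_{i=1}^s\frac1{\max\{\lambda_i(X),\eta\}}.$$
Let $b^*$ be the first $b$ with $\Phi(X_b)>x_1s$, or $n$ if there is none. We show that $\mathbb P(b^*=n)\to1$.

Consider a step $b\le b^*$. Let $\mathcal H$ be spanned by the eigenvectors of $X_{b-1}$ with eigenvalues above $\eta$. Let $G$ be the inverse of $X_{b-1}-dI$ on $\mathcal H$, extended by zero. For large $T$, $\|G\|\le2/\eta$ and $\operatorname{tr}G\le x_2s$.

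By Cauchy interlacing, $\Phi(X_b)$ is at most $(s-\dim\mathcal H)/\eta$ plus the trace of the inverse of the compression of $X_b$ to $\mathcal H$. The Woodbury identity then gives
$$\Phi(X_b)-\Phi(X_{b-1})\le\delta_b:=d\operatorname{tr}G^2-\operatorname{tr}[G\Xi(\Lambda^{-1}+\Xi'G\Xi)^{-1}\Xi'G].$$
The last trace lies in $[0,r\|G\|]$, so $|\delta_b|\le C/\eta$. On the event $\Xi'G\Xi\preceq x_3I$, that trace is at least $\operatorname{tr}(G^2\Xi D\Xi')$. By (A.2) and Lemma A.2 with $A=G^2$ and $w=\eta/2$,
$$\mathbb E_{(b)}\delta_b\le-\kappa d\operatorname{tr}G^2+o(1)s^{-1}\eta^{-2}\Theta(\eta)\le o(1).$$
Orthogonality of martingale differences yields
$$\Phi(X_{b^*})\le\operatorname{tr}X_0^{-1}+o(s)+O_p(\sqrt s/\eta).$$
The right side is below $x_1s$ with probability tending to one, which forces $b^*=n$.

*Step 2: eigenvalues below the barrier.* Fix $\varepsilon\in(0,\phi/3)$. Put $y_0=\sqrt\eta$ in cases (a) and (b), and $y_0=\varepsilon\exp(-2)$ in case (c). For $y\in[y_0,\phi]$, let $w=y/q$ and
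$$\psi_y(X)=\sum_i\max\{-\lambda_i(X)-y,0\}^2.$$
Uniformly in $y$, we have $\eta/w\to0$. The quantity $\psi_y(X)$ is the squared Frobenius distance from $X+yI$ to the semidefinite cone. Such a distance is used as a potential by Blackwell (1956).

Consider again a step $b\le b^*$, and define:

- $A\succeq0$, the negative part of $X_{b-1}+yI$, so that $\psi_y(X_{b-1})=\|A\|_F^2$ and $\|A\|\le\phi$;
- $P$, the projection on the eigenvectors of $X_{b-1}$ with eigenvalues below $-y+2w$, and $\ell=\operatorname{tr}P$;
- $Y=X_{b-1}+(y-d)I$;
- $G$, now the inverse of $Y$ on the null space of $P$, extended by zero.

An eigenvalue $\lambda\ge-y+2w$ of $X_{b-1}$ satisfies $\lambda+y-d\ge\max\{\lambda,w\}$. Since $w\ge\eta$ and $-y+2w<0$, it follows that
$$\|G\|\le1/w,\qquad\operatorname{tr}G\le\Phi(X_{b-1})\le x_1s,\qquad\ell\le\eta x_1s.$$

For a small constant $\varepsilon_1$, to be chosen below, put
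$$\mathcal G=\{\Xi'G\Xi\preceq x_3I,\ \ \Xi'P\Xi\preceq\varepsilon_1wI\},\qquad J=P\Xi D\Xi'P\,\mathbf 1_{\mathcal G}.$$
Minimizing the quadratic form of $Y+\Xi\Lambda\Xi'$ over the component in the null space of $P$ gives
$$X_b+yI\succeq PYP+P\Xi(\Lambda^{-1}+\Xi'G\Xi)^{-1}\Xi'P\succeq-A-dP+J.$$
Since $A=PAP$, the distance interpretation of $\psi_y$ implies
$$\psi_y(X_b)\le\|A+dP-J\|_F^2\le\psi_y(X_{b-1})+2d\operatorname{tr}A-2\operatorname{tr}(AJ)+d^2\ell+\|J\|_F^2.$$

Apply Lemma A.2 to $G$ and to $P/w$, whose trace is $o(s)$. Together with (A.2), this gives
$$\mathbb E_{(b)}\operatorname{tr}(AJ)\ge(1+\kappa)d\operatorname{tr}A-o(1)d\,\Theta(w).$$
Also $\|J\|\le\varepsilon_1w/x_3$ and $\mathbb E_{(b)}\operatorname{tr}J\le Cd\ell$, so $\mathbb E_{(b)}\|J\|_F^2\le C\varepsilon_1dw\ell$. As $d=o(w)$, we obtain for large $T$
$$\mathbb E_{(b)}\psi_y(X_b)-\psi_y(X_{b-1})\le d\{-2\kappa\operatorname{tr}A+C\varepsilon_1w\ell+o(1)\Theta(w)\}. \tag{A.4}$$
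The constant $C$ does not depend on $\varepsilon_1$ or $y$.

*Step 3: integrating over the depth.* Let
$$\Psi(X)=\int_{y_0}^\phi\psi_y(X)y^q\,dy.$$
Only negative eigenvalues of $X_{b-1}$ contribute to $\operatorname{tr}A$ or $\ell$. Consider one equal to $-x$, with $0<x\le\phi$. Its contribution to $\int_{y_0}^\phi(\operatorname{tr}A)y^q\,dy$ is at least
$$\frac{x^{q+2}}{(q+1)(q+2)}-\phi y_0^{q+1}.$$
It is counted in $\ell$ only if $y<x/(1-2/q)$. Since $q\ge4$, its contribution to $\int_{y_0}^\phi w\ell y^q\,dy$ is at most
$$\frac{(1-2/q)^{-q-2}x^{q+2}}{q(q+2)}\le\frac{64x^{q+2}}{q(q+2)}.$$
We can therefore fix $\varepsilon_1$, independently of $q$, so that the terms in $x^{q+2}$ have a negative sum when (A.4) is integrated.

Now sum over the eigenvalues and over $b\le b^*$. Since $nd=\phi$ and $\Psi(X_0)=0$,
$$\mathbb E\Psi(X_{b^*})\le Csy_0^{q+1}+o(1)\int_0^\phi y^q\,\Theta(y/q)\,dy. \tag{A.5}$$
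If $\lambda_{\min}(X)\le-3\varepsilon$, integration over $[\varepsilon,2\varepsilon]$ shows that $\Psi(X)\ge\varepsilon^{q+3}$.

In cases (a) and (b), $q$ is fixed, $sy_0^{q+1}=\sqrt\eta\to0$, and the integral in (A.5) is bounded. In case (c), the integral vanishes and $sy_0^{q+1}/\varepsilon^{q+3}=O(1/s)$. In every case, Markov's inequality and Step 1 give $\mathbb P(\lambda_{\min}(X_n)\le-3\varepsilon)\to0$. ∎

**Proof of Theorem 1.** By Assumption 3, the smallest singular values of $MV$ and $MS\Omega^{1/2}$ differ by $o_p(T/\sqrt s)$. We may therefore replace $\hat\Sigma_{22}$ by $\tilde\Sigma=\Omega^{1/2}\hat G\Omega^{1/2}$.

*Lower bound.* Choose $a=a_T$ attaining the supremum in (3) for $H_\Omega$ up to $o(1)$. Both $a$ and $\gamma_{H_\Omega}(a)$ are bounded, because $\phi^*(H_\Omega)\ge1/(16K)$. By passing to subsequences we may assume that they converge. Fix $0<\phi<\alpha^2/(4\lim\gamma_{H_\Omega}(a))$, and take $X_0=\phi(I-a\Omega^{-1})$. Then
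$$s^{-1}\operatorname{tr}X_0^{-1}=\gamma_{H_\Omega}(a)/\phi,$$
so Proposition A.1 applies. It gives $\hat G\succeq a\phi\Omega^{-1}-o_p(1)I$, and hence $\lambda_{\min}(\tilde\Sigma)\ge a\phi-o_p(1)$. Letting $\phi$ increase to its bound proves part 1.

Under the conditions of part 2, $\liminf\phi^*(H_\Omega)\ge\phi^*(H)$. It remains to prove the upper bound.

*The limiting Stieltjes transform.* We add the blocks successively, as in Marchenko and Pastur (1967). Fix $y>0$. There is a unique pair $\phi,g>0$ with
$$g=\int\frac{\omega}{\phi\omega+y}\,H(d\omega),\qquad\phi=\frac1{2\sqrt g}, \tag{A.6}$$
because $\phi^2$ times the integral increases continuously from zero to infinity.

Run (A.3) from $X_0=y\Omega^{-1}+\phi I$, with $d=\phi/n$, and put $g_b=s^{-1}\operatorname{tr}X_b^{-1}$. Then $g_0\to g$. The matrix $R=(X_{b-1}-dI)^{-1}$ has norm at most $K/y$, and
$$s(g_b-g_{b-1})=d\operatorname{tr}R^2-\operatorname{tr}[(\Lambda^{-1}+\Xi'R\Xi)^{-1}\Xi'R^2\Xi]+O(1/s).$$
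Both terms on the right are bounded. Lemma A.2 with $\alpha=1$, applied to $R$ and $R^2$, gives
$$\mathbb E_{(b)}(g_b-g_{b-1})=\frac{\operatorname{tr}R^2}{sn}\{\phi-\varphi(g_{b-1})\}+o(1/n).$$

While $|g_{b-1}-g|\le g/2$, (A.1) bounds this drift in absolute value by
$$C_y\{|g_{b-1}-g|+\beta+o(1)\}/n,$$
where $C_y$ does not depend on $\beta$. The martingale part has increments $O(1/s)$, so its maximum is $O_p(s^{-1/2})$. For small $\beta$, Gronwall's inequality gives $\max_b|g_b-g|\le C_y\beta+o_p(1)$.

Adding $R_1+R_2$ to $X_n$ changes the normalized trace of the inverse by at most $C_y(\operatorname{rank}R_1+\operatorname{tr}R_2)/s$. This has mean at most $4C_y\beta$. Since $\beta$ is arbitrary,
$$s^{-1}\operatorname{tr}[\Omega(\tilde\Sigma+yI)^{-1}]=s^{-1}\operatorname{tr}(\hat G+y\Omega^{-1})^{-1}\overset p\to g.$$
The left side equals $\int(x+y)^{-1}\nu_T(dx)$, for a positive measure $\nu_T$ of mass at most $K$ carried by the eigenvalues of $\tilde\Sigma$. Hence $\nu_T$ converges vaguely, in probability, to a non-zero deterministic measure $\nu$. By (A.6), its transform $g(z)=\int(x-z)^{-1}\nu(dx)$ satisfies
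$$\gamma_H(a(z))=\tfrac12\sqrt{g(z)},\qquad a(z):=2z\sqrt{g(z)},\qquad z<0. \tag{A.7}$$

*Upper bound.* The last argument is of the type used by Silverstein and Choi (1995). Suppose that $\nu([0,z_1))=0$ for some $z_1>\phi^*(H)$. Then $g$ is positive, increasing and analytic on $(-\infty,z_1)$, and $a(z)$ has a positive derivative on $[0,z_1)$.

Let $z_2=\sup\{z<z_1:a(z)<\omega_H\}$. By analytic continuation, (A.7) holds for all $z<z_2$. For $0<z<z_2$ it gives
$$z=\frac{a(z)}{4\gamma_H(a(z))}\le\phi^*(H).$$
Thus $z_2<z_1$, and so $a(z_2)=\omega_H$.

Inverting $a(z)$ near $z_2$, we see from (A.7) that $\gamma_H$ extends holomorphically to a disc around $\omega_H$, with real values on the real axis. But $\gamma_H$ is the Stieltjes transform of $\omega H(d\omega)$. The inversion formula then shows that $H$ has no mass near $\omega_H$, which is a contradiction.

Hence $\nu([0,z_1))>0$ for every $z_1>\phi^*(H)$. Vague convergence gives $\mathbb P(\lambda_{\min}(\tilde\Sigma)<z_1)\to1$. ∎

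**Proof of Theorem 2.** Let $\xi_t\sim N(0,I_s)$. Independently, let $\zeta_t$ equal $\pm p^{-1/2}$ with probability $p/2$ each, and zero otherwise. Both sequences are i.i.d. Each $e_t$ below is symmetric with covariance $I$. The matrix $\hat\Sigma_{22}$ is singular whenever $e_1,\dots,e_T$ fail to span $\mathbb R^s$.

(a) Take $p=c/2$ and $e_t=\zeta_t\xi_t$. The projections are uniformly sub-Gaussian. With probability tending to one, fewer than $cT\le s$ of the innovations are non-zero.

(b) Take $p=s^{-m/(m-1)}$, $a=\iota/\sqrt s$ and $e_t=(I-aa')\xi_t+a\zeta_t$. Since
$$\mathbb E|\zeta_t/\sqrt s|^{2m}=p^{1-m}s^{-m}=1,$$
the coordinate moments are bounded. With probability $(1-p)^T$, all innovations are orthogonal to $\iota$. The remaining claims follow from $p\to0$ and $pT=(T^{1-1/m}/s)^{m/(m-1)}$.

(c) Let $a_1,\dots,a_s$ be the orthonormal discrete cosine basis, whose entries are at most $\sqrt{2/s}$ in absolute value. Take $p=c/2$ and $e_t=\sqrt s\,\zeta_ta_{j_t}$, with independent uniform indices $j_t$. The coordinates are bounded by $2/\sqrt c$. With probability tending to one, at most $\frac34s\log s$ innovations are non-zero. By the coupon collector theorem, some index is then missed with probability tending to one. ∎

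## Appendix B Additional Proofs

### B.1 Proofs of Lemmas

**Proof of Lemma A.1.** Let $M_h$ remove a constant and a trend in $\mathbb R^h$. Let $\tilde M$ act as $M_h$ on each block, and as zero on the fewer than $n$ remaining periods. Its range lies in that of $M$, so $M-\tilde M$ is a projection of rank at most $3n$. Put $R_1=(s/T^2)S'(M-\tilde M)S$.

Let $U_h$ have ones strictly below the diagonal and zeros elsewhere. Since $M_h$ removes the level at the start of a block,
$$S'\tilde MS=\sum_bE_b'U_h'M_hU_hE_b.$$
The demeaned version of $U_h$ is the pseudo-inverse of the $(h-1)\times h$ differencing matrix, bordered by a zero column. Its non-zero singular values are therefore
$$\tilde\sigma_j=\frac1{2\sin(\pi j/(2h))}\in\Big[\frac h{\pi j},\frac h{2j}\Big],\qquad 1\le j<h.$$
By interlacing, the singular values $\sigma_j$ of $M_hU_h$ satisfy $\tilde\sigma_{j+1}\le\sigma_j\le\tilde\sigma_j$ for $j\le h-2$, and the others vanish.

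Let $f_j$ be the right singular vectors and $\lambda_j=(s\sigma_j/T)^2$. Each $f_j$ equals $U_h'c_j/\sigma_j$ for a unit vector $c_j$. Its entries are thus at most $\sqrt h/\sigma_j\le\pi(j+1)/\sqrt h$ in absolute value. The terms with $j>r$ form $R_2$, and for large $T$
$$\mathbb E\operatorname{tr}R_2\le n\sum_{j>r}\lambda_j\le\frac{n(sh/T)^2}{4r}\le n.$$

For $j\le r$, the number $\lambda_j^{-1}$ lies between $(\pi\beta j)^2-o(1)$ and $(\pi\beta(j+1))^2+o(1)$. Compare $\varphi(x)$ with
$$\int_0^\infty\frac{du}{\pi^2u^2+x}=\frac1{2\sqrt x}.$$
The omitted ranges $[0,2\beta]$ and $[r\beta,\infty)$ contribute at most $2\beta/x$ and $\beta$. This proves (A.1). ∎

**Proof of Lemma A.2.** Condition on the start of the block and number its periods $1,\dots,h$. Write $L(A)=\operatorname{tr}A+\|A\|\Theta(w)$ and $\Gamma=G/s$. Then $\|\Gamma\|\le2/(s\eta)\to0$ and $L(\Gamma)\le C$.

We first prove the Lindeberg bound
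$$\mathbb E_{t-1}\big[e_t'Ae_t\min\{1,(e_t'Ge_t/T)^{1/2}\}\big]\le o(1)L(A). \tag{B.1}$$
For $\theta>0$, the left side is at most
$$\theta\operatorname{tr}A+\mathbb E_{t-1}[e_t'Ae_t\mathbf 1\{e_t'Ge_t>\theta^2T\}].$$

- In case (a), the event has conditional probability at most $C_0s/(\theta^2T)\to0$. Diagonalizing $A$ and using uniform integrability bounds the second term by $o(1)\operatorname{tr}A$.
- In case (b), the event implies $\|e_t\|^2>\theta^2wT$. The second term is at most $\|A\|Ks^m(\theta^2wT)^{1-m}=o(1)\|A\|\Theta(w)$.
- In case (c), $e_t'Ge_t\le2Ks/\eta=o(T)$, so the event is eventually empty.

Letting $\theta\to0$ slowly proves (B.1).

Take unit vectors $f,\tilde f\in\mathbb R^h$ with entries $O(h^{-1/2})$, and define
$$N_t=\sum_{i\le t}f(i)A^{1/2}e_i,\qquad Z_t=\sum_{i\le t}\tilde f(i)\Gamma^{1/2}e_i,\qquad c_t=\sum_{i\le t}\tilde f(i)^2\operatorname{tr}(\Gamma\Sigma_i).$$
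Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(0)=0$ and $\chi=1$ outside $[-\varepsilon/r,\varepsilon/r]$. Put $F(z,c)=\chi(\|z\|^2-c)$ and $F_t=F(Z_t,c_t)$. For $c\in[0,C_0]$, the derivatives of $F$ vanish outside a fixed ball. Those of order at most three are therefore bounded independently of the dimension.

Write $x=\Delta Z_t$ and $\rho=\min\{1,\|x\|\}$. Since $\Delta c_t=O(1/h)$, Taylor expansion at $(Z_{t-1},c_{t-1})$ gives
$$\begin{aligned}
\Delta F_t&=O(\rho+h^{-1}),\\
\Delta F_t&=x'\nabla F+O(\|x\|\rho+h^{-1}),\\
\Delta F_t&=x'\nabla F+\chi'\cdot(\|x\|^2-\Delta c_t)+2\chi''\cdot(x'Z_{t-1})^2+O(\|x\|^2\rho+\rho h^{-1}+h^{-2}).
\end{aligned}$$
As $\|x\|^2\le Ce_t'Ge_t/T$, bound (B.1), applied to $\Gamma$ and to $A$, yields
$$\mathbb E_{t-1}\|x\|^2\rho\le o(1/h),\qquad\mathbb E_{t-1}\|\Delta N_t\|^2\rho\le o(1/h)L(A).$$

In the third expansion, the first two terms have conditional mean zero. The next has conditional mean $O(\|\Gamma\|/h)$, and $\mathbb E_{t-1}\rho=O(h^{-1/2})$. Hence $|\mathbb E_{t-1}\Delta F_t|\le o(1/h)$, and so $\max_t\mathbb EF_t=o(1)$.

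The second expansion and the Cauchy–Schwarz inequality give
$$\|\mathbb E_{t-1}\Delta N_t\Delta F_t\|\le\frac Ch\Big\{(\|A\|\|\Gamma\|)^{1/2}+o(1)L(A)^{1/2}+(\operatorname{tr}A/h)^{1/2}\Big\}=o(1/h)L(A)^{1/2}.$$
The first gives $\mathbb E_{t-1}\|\Delta N_t\|^2|\Delta F_t|\le o(1/h)L(A)$.

Now expand
$$\mathbb E\,\Delta(\|N_t\|^2F_t)=\mathbb E\big[\|N_{t-1}\|^2\Delta F_t+2N_{t-1}'\Delta N_t\Delta F_t+\|\Delta N_t\|^2(F_{t-1}+\Delta F_t)\big].$$
We have $\mathbb E\|N_{t-1}\|^2\le\operatorname{tr}A$ and $\mathbb E_{t-1}\|\Delta N_t\|^2\le C\operatorname{tr}A/h$. Every term on the right is therefore at most $o(1/h)L(A)$. Summing over $t$ gives
$$\mathbb EF_h=o(1),\qquad\mathbb E\|N_h\|^2F_h\le o(1)L(A). \tag{B.2}$$

Finally, let $Q$ be the $r\times r$ matrix with entries $\sum_if_j(i)f_l(i)\operatorname{tr}(\Gamma\Sigma_i)$. It satisfies $\alpha(\operatorname{tr}\Gamma)I\preceq Q\preceq(\operatorname{tr}\Gamma)I$. On $\mathcal B$, some entry of $\Xi_b'G\Xi_b-Q$ exceeds $\varepsilon/r$ in absolute value. By polarization, $F_h=1$ for some $\tilde f$ among the vectors $f_j$ and $(f_j\pm f_l)/\sqrt2$, $j\ne l$. Sum (B.2) over these finitely many $\tilde f$ and over $f\in\{f_1,\dots,f_r\}$. ∎

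**Proof of Lemma A.3.** Put $Y_t=T^{-1}\zeta_t\zeta_t'\mathbf 1\{\|\zeta_t\|^2\le T\}$, so that $\exp(Y_t)\preceq I+2Y_t$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$. Applying it repeatedly gives
$$\mathbb E\operatorname{tr}\exp\Big(\sum_tY_t\Big)\le s(1+2/T)^T.$$
By Jensen's inequality, $\mathbb E\|\sum_tY_t\|\le2+\log s$.

The discarded terms have total expected norm at most $KTs^mT^{1-m}=o(T)$ in case (b), and vanish eventually in case (c). This proves the first claim. The bound for $u_t$ follows from Minkowski's inequality, applied to the spectral norm of its data matrix. Assumption 3 follows because $s\log s=o(T)$ in both cases. ∎

**Proof of Lemma A.4.** Let $x_t'$ be the rows of $X$. Put $A_t=I+\sum_{i\le t}x_ix_i'$ and $Q_t=\|A_t^{-1/2}\sum_{i\le t}x_i\zeta_i\|^2$. Since $A_t$ is predictable and increasing,
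$$\mathbb E_{t-1}Q_t\le Q_{t-1}+\sigma^2x_t'A_t^{-1}x_t.$$
Moreover,
$$x_t'A_t^{-1}x_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\det A_t-\log\det A_{t-1}.$$
Summing over $t$ proves the claim. ∎

### B.2 Proof of Theorem 3

We may set $\mu=\tau=0$. Put $\bar V=(\sqrt s/T)V$ and $\bar W=W/\sqrt T$. For $l\ge0$, let $\bar V_l$ have rows $(\sqrt s/T)\sum_{1\le i<t-l}e_i'\Omega^{1/2}$. Let $D_0$ be a $T\times2$ orthonormal basis of the deterministic terms, and define
$$Z=(\bar V,sD_0),\qquad Z_l=(\bar V_l,sD_0),\qquad X=(\bar W,Z).$$

*Determinants.* We have $\mathbb E\bar V_0\bar V_0'\preceq C(s/T)^2U_TU_T'$, and the $j$th singular value of $U_T$ is at most $CT/j$. By concavity of the log-determinant,
$$\mathbb E\log\det(I+2\bar V_0\bar V_0')\le\sum_{j\ge1}\log(1+Cs^2/j^2)\le Cs.$$
The function $A\mapsto\log\det(I+A)$ is subadditive on semidefinite matrices and bounded by the trace. In addition,
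$$\bar V_l'\bar V_l\preceq\bar V_0'\bar V_0,\qquad\mathbb E\|\bar V-\bar V_0\|_F^2\le Cs^2/T,\qquad\mathbb E\|\bar W\|_F^2\le Ck.$$
It follows that
$$\mathbb E\log\det(I+Z_l'Z_l)\le Cs,\qquad\mathbb E\log\det(I+X'X)\le C(s+k). \tag{B.3}$$

*Detrending.* Since $\mathbb E\|D_0'(\bar W,\bar V)\|_F^2\le C(k/T+s^2)$, every $a\in\mathbb R^{k+s}$ satisfies
$$M(\bar W,\bar V)a=X\tilde a,\qquad\|\tilde a\|\le O_p(1)\|a\|, \tag{B.4}$$
uniformly in $a$. Here $\tilde a$ is $a$ extended by $-s^{-1}D_0'(\bar W,\bar V)a$.

*The cross block.* Let $W_l$ have rows $(C_l\epsilon_{t-l})'$, and put $d_l=\|Z-Z_l\|$. Lemma A.3 gives $\mathbb Ed_l^2\le C(1+l)^2s\log s/T$. Since $I+Z_l'Z_l\preceq(1+d_l)^2(I+Z'Z)$,
$$\|(I+Z'Z)^{-1/2}Z'W_l\|_F\le(1+d_l)\|(I+Z_l'Z_l)^{-1/2}Z_l'W_l\|_F+d_l\|W_l\|_F.$$
Row $t$ of $Z_l$ is $\mathcal F_{t-l-1}$-measurable, so Lemma A.4 applies to each column of $W_l$. By (B.3) and the Cauchy–Schwarz inequality, the right side has mean at most $C(1+l)\|C_l\|_F\sqrt{s\log s}$. Summing over $l$ gives
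$$\|(I+Z'Z)^{-1/2}Z'\bar W\|_F=O_p\big(\sqrt{ks\log s/T}\big)=o_p(1).$$

By Theorem 1 and Assumption 4, both diagonal blocks of $\hat\Sigma$ are bounded below with probability tending to one. Using (B.4), we obtain uniformly in $a_1$ and $a_2$
$$|a_2'\bar V'M\bar Wa_1|\le o_p(1)(a_1'\hat\Sigma_{11}a_1)^{1/2}(a_2'\hat\Sigma_{22}a_2)^{1/2}.$$
This proves the first claim, and shows that $\lambda_{\min}(\hat\Sigma)$ is bounded away from zero with probability tending to one.

*The rate.* Let $a=S_T(\hat\theta-\theta)$. The normal equations give $a'\hat\Sigma a=\epsilon_y'X\tilde a$. Apply Lemma A.4, conditioning on $\mathcal F_{t-1}$ and $w_t$ at step $t$. With (B.3) and (B.4), this yields
$$a'\hat\Sigma a\le O_p(\sqrt{s+k})\,(\|\tilde a\|^2+a'\hat\Sigma a)^{1/2}=O_p(\sqrt{s+k})\,(a'\hat\Sigma a)^{1/2}.$$
Hence $\|a\|=O_p(\sqrt{s+k})$. ∎
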